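# A Dichotomy for Non-Gaussian Measures in Model-Based Geostatistics

Claude

*Autonomous unpublished manuscript*

Two spatial generalized linear mixed models are compared on an arbitrary bounded set of sites in $\mathbb R^d$. They share finitely many regular response families and differ in the mean and covariance of a latent Gaussian field with continuous paths. Under a rank condition, met by Poisson responses and by binomial responses of size at least 2, the two laws of the data are either equivalent or orthogonal. They are equivalent exactly when the latent fields plus Gaussian white noise have equivalent laws. For binary responses with a strictly log-concave link, the same holds if the variograms are $O(h^a)$ for some $a>d/2$, and the exponent $d/2$ cannot be lowered. For Matérn fields of common smoothness and $d\le3$, the criterion becomes an explicit geometric condition on the sites.

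KEY WORDS: Equivalent measures; Feldman–Hájek theorem; Fixed-domain asymptotics; Generalized linear mixed model; Matérn class; Orthogonal measures.

## 1. INTRODUCTION

Spatial data often take the form of counts or presence indicators recorded in a bounded region. Diggle, Tawn, and Moyeed (1998) described such data by a spatial generalized linear mixed model (GLMM), in which the observations are independent given a latent Gaussian field. What denser sampling can reveal depends on how the candidate probability measures are related. An infinite sample separates orthogonal measures with certainty, whereas no consistent procedure separates equivalent ones.

Two Gaussian measures are always equivalent or orthogonal (Feldman 1958; Hájek 1958), and much is known about which case occurs. For the Matérn class, Zhang (2004, thm. 2) settled dimensions $d\le3$, Anderes (2010) settled $d\ge5$, and Pillai (2026) settled $d=4$. Castruccio (2026) treated general spectral densities with power-law expansions. Stein (1999, chap. 4, thm. 6) and Tang, Zhang, and Banerjee (2021) allowed Gaussian measurement error at sites that are dense in a region.

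For non-Gaussian data, the basic result is theorem 1 of Zhang (2004): equivalence of the latent fields implies equivalence of the observed processes. In section 5 of that article, Zhang asked whether the Gaussian dichotomy extends to a spatial GLMM, and what happens to the data when the latent measures are orthogonal. I know of no answer in the literature.

I answer both questions for latent fields with continuous paths and responses satisfying the conditions of Section 2. Zhang's sufficient condition is replaced by a weaker one that is also necessary, and its failure forces orthogonality. Stationarity is not assumed, and the sites may form any bounded set. Binary data need an additional condition, which cannot be dropped. For Matérn fields of common smoothness in $d\le3$, I determine exactly which sets of sites give equivalence.

Comparisons between general noise and Gaussian noise are known as channel universality in high-dimensional statistics (Krzakala, Xu, and Zdeborová 2016; Kunisky 2024). Those results concern mutual information or restricted classes of tests for weak signals, rather than the equivalence of infinite-dimensional laws.

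Section 2 describes the model, and Section 3 states the theorems. Section 4 gives two examples, and Section 5 lists some remaining questions. Proofs are in the Appendix.

## 2. THE MODEL AND THE RESPONSE FAMILIES

Let $T\subset\mathbb R^d$ be bounded and infinite, with closure $\bar T$ and set of accumulation points $T'$. Consider two measures $P_0$ and $P_1$ with the following structure.

1. Under $P_k$, the linear predictor $\{\eta(s),s\in\bar T\}$ is a Gaussian process with continuous paths. Its mean and covariance depend on $k$ and are otherwise arbitrary.
2. Given $\eta$, the real variables $Y(s)$, $s\in T$, are independent, and $Y(s)$ has density $f_s(y\mid\eta(s)+o(s))$ with respect to a $\sigma$-finite measure $\mu_s$. The offset $o$ is bounded, and the pairs $(f_s,\mu_s)$ come from a finite list. None of these depends on $k$.

Thus binomial sample sizes may vary over a bounded range, and Poisson exposure times over a compact subinterval of $(0,\infty)$. Write $\partial$ for differentiation in $x$. A family $f(y\mid x)$, $x\in\mathbb R$, is called

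- *regular* if it is positive and three times continuously differentiable in $x$, distinct $x$ give distinct distributions, and $\int(\partial^jf)^2/f\,d\mu$ is locally bounded in $x$ for $j=1,2,3$;
- *of rank two* if $\partial f(\cdot\mid x)$ and $\partial^2f(\cdot\mid x)$ are linearly independent in $L^1(\mu)$ for every $x$;
- *log-concave binary* if $y\in\{0,1\}$ and $F(x)=f(1\mid x)$ satisfies $F'>0$, $(\log F)''<0$, and $(\log(1-F))''<0$.

Consider a nondegenerate natural exponential family whose canonical parameter is a $C^3$ function of $x$, with nonvanishing derivative and values in the interior of the parameter space. Then $\partial^jf/f$ is a polynomial in $y$ of exact degree $j$. The family is therefore regular, and it has rank two if its support has at least three points. This covers the Poisson model, the binomial model of size at least 2, and the negative binomial, gamma, and normal models with known dispersion. Bernoulli data with the logit, probit, or complementary log-log link are log-concave binary.

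The comparison model is
$$Z(s)=\eta(s)+\epsilon(s),\qquad s\in T,$$
where the $\epsilon(s)$ are iid $\mathrm N(0,1)$ and independent of $(\eta,Y)$. The laws of $Y$ and $Z$ on their product $\sigma$-algebras are denoted by $P_k^Y$ and $P_k^Z$.

The Matérn covariogram with parameters $(\sigma^2,\alpha,\nu)$ has variance $\sigma^2$ and spectral density
$$C_{\nu,d}\,\sigma^2\alpha^{2\nu}(\alpha^2+|\omega|^2)^{-\nu-d/2}.$$
The corresponding field has a continuous version. Zhang (2004, thm. 2) showed that for $d\le3$ and common $\nu$, two such mean-0 fields are equivalent on a bounded infinite set if their values of $\sigma^2\alpha^{2\nu}$ agree, and orthogonal otherwise.

## 3. THE DICHOTOMY AND MAIN RESULTS

For a finite $J\subset T$, let $m_k$ and $K_k$ be the mean vector and covariance matrix of $\eta$ on $J$ under $P_k$. Put $\Sigma_k=I+K_k$ and $\Sigma=(\Sigma_0+\Sigma_1)/2$. The Hellinger affinity of the two laws of $Z$ on $J$ is $e^{-B_J}$, where
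$$B_J=\frac18(m_1-m_0)^\top\Sigma^{-1}(m_1-m_0)+\frac12\log\frac{\det\Sigma}{(\det\Sigma_0\det\Sigma_1)^{1/2}}.\tag{1}$$
By the Feldman–Hájek theorem, $P_0^Z\equiv P_1^Z$ if $\sup_JB_J<\infty$, and $P_0^Z\perp P_1^Z$ otherwise.

**Theorem 1.** In the model of Section 2, let all response families be regular.

(a) If $P_0^Z\equiv P_1^Z$, then $P_0^Y\equiv P_1^Y$.

(b) If all the families also have rank two, then $P_0^Z\perp P_1^Z$ implies $P_0^Y\perp P_1^Y$.

Hence, for regular families of rank two, $P_0^Y$ and $P_1^Y$ are equivalent if $\sup_JB_J<\infty$ and orthogonal otherwise.

Within this class, the answer does not depend on the response distribution, the link, the sample sizes, or the offsets. Equivalence of the latent fields implies $P_0^Z\equiv P_1^Z$, so for regular responses part (a) contains Zhang's theorem 1. Example 1 shows that it is strictly stronger.

Binary families never have rank two. To treat them, define
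$$\rho(s,t)^2=\operatorname{var}_0\{\eta(s)-\eta(t)\}+\operatorname{var}_1\{\eta(s)-\eta(t)\},$$
and let $\mathcal N(r)$ be the least number of sets of $\rho$-diameter at most $r$ that cover $T$.

**Theorem 2.** In the model of Section 2, let each family be regular, and either of rank two or log-concave binary. Suppose that
$$\int_0^1r^3\mathcal N(r)\,dr<\infty,\tag{2}$$
as is the case when $\rho(s,t)^2\le C|s-t|^a$ for some $a>d/2$. Then $P_0^Y$ and $P_1^Y$ are equivalent if $\sup_JB_J<\infty$ and orthogonal otherwise.

In contrast, for every $a\in(0,2]$ with $a<d/2$, there is a regular log-concave binary model with $\rho(s,t)^2\le C|s-t|^a$ in which $P_0^Y$ and $P_1^Y$ are neither equivalent nor orthogonal.

For the Matérn class the criterion can be made geometric. For $j\ge1$, set
$$(r_j,c_j)=\begin{cases}(2^{-j},\,1)&\text{if $\nu$ is not an integer},\\(2^{-2^j},\,2^j)&\text{if $\nu$ is an integer}.\end{cases}$$
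Define the finite shells and their weights by
$$S_j=\{s\in T:r_{j+1}<\operatorname{dist}(s,T')\le r_j\},\qquad w_j=c_j\sum_{s\in S_j}\operatorname{dist}(s,T')^{2\nu}.$$
Call $T$ *$\nu$-thin* if $T'$ is finite and $\sum_jw_j^2<\infty$.

**Theorem 3.** Let $d\le3$, and let each family be regular, and either of rank two or log-concave binary. Under $P_k$, let $\eta$ have constant mean $\beta_k$ and a Matérn covariogram with parameters $(\sigma_k^2,\alpha_k,\nu)$. Then $P_0^Y\equiv P_1^Y$ if
$$\sigma_0^2\alpha_0^{2\nu}=\sigma_1^2\alpha_1^{2\nu}\quad\text{or}\quad T\text{ is $\nu$-thin}.$$
In every other case, $P_0^Y\perp P_1^Y$.

Theorem 3 covers binary data for every $\nu>0$, without assuming (2). In its setting, orthogonality of the latent fields passes to the data exactly when $T$ is not $\nu$-thin. On a thin set, even $\sigma^2\alpha^{2\nu}$ has no consistent estimator based on $Y$.

## 4. EXAMPLES

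*Example 1.* Let $d=1$ and $T=\{i^{-q}:i\ge1\}$. Summing over the shells shows that $T$ is $\nu$-thin if and only if $q>1/(2\nu)$.

Now take two exponential covariograms ($\nu=1/2$) with different values of $\sigma^2\alpha$. The latent fields are orthogonal on $T$ for every $q>0$. Poisson or logistic observations, however, have orthogonal laws for $q\le1$ and equivalent laws for $q>1$. For the sites $1/\{i(\log i)^p\}$, $i\ge2$, the weight $w_j$ is of exact order $j^{-p}$, so the data have equivalent laws if and only if $p>1/2$.

*Example 2.* This example proves the last assertion of Theorem 2. Let $0<a\le2$ and $a<d/2$, and put $v_i=i^{-1/2}$ and $\varrho_i=v_i^{1/a}$. Because $\sum\varrho_i^d<\infty$, some bounded set contains disjoint balls with radii $\varrho_i$. Call their centers $s_i$, and let $T=\{s_i\}$. With $z_0,z_1,\dots$ iid $\mathrm N(0,1)$, define
$$b(s)=\sum_{i\ge1}v_i^{1/2}z_i\,(1-|s-s_i|/\varrho_i)_+ .$$
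The series converges uniformly almost surely. At most two terms enter any increment, so $\operatorname{var}\{b(s)-b(t)\}\le2|s-t|^a$.

Let $F$ be the distribution function with density proportional to $\exp\{-(|x|-1)_+^4\}$. The ratio $F''/F'$ is nonincreasing and tends to $\infty$ at $-\infty$, which gives $F''F<F'^2$. By symmetry, $F$ defines a regular log-concave binary family.

Take $\eta=z_0+kb$ under $P_k$. The averages of the $Y(s_i)$ converge to $F(z_0)$, so $z_0$ is determined by $Y$. Given $z_0=x$, the $Y(s_i)$ are independent with success probabilities
$$F(x)+kv_iF''(x)/2+O(v_i^2).$$
Here $\sum v_i^2=\infty$, $\sum v_i^4<\infty$, and $F''(x)=0$ exactly when $|x|\le1$. By Kakutani's (1948) theorem, the conditional laws are equivalent for $|x|\le1$ and orthogonal for $|x|>1$. Both cases have positive probability, so $P_0^Y$ and $P_1^Y$ are neither equivalent nor orthogonal.

Condition (2) cannot be omitted for the logit link either. If $\eta=kb$, then the $Y(s_i)$ are independent fair coin tosses under both measures. Yet $P_0^Z\perp P_1^Z$, because $\sum v_i^2=\infty$.

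## 5. SUMMARY AND DISCUSSION

Under the conditions of Theorem 1(b) or Theorem 2, deciding equivalence in a spatial GLMM reduces to the Gaussian calculation (1). For the Matérn class in $d\le3$, Theorem 3 carries out that calculation for every bounded infinite set of sites.

Several questions remain. I do not know what happens for binary data at $a=d/2$, or whether the dichotomy itself can fail for the logit link. Unbounded sample sizes and unknown dispersion parameters are not covered. Finally, orthogonality concerns pairs of measures and does not by itself show that the maximum likelihood estimator is consistent.

## APPENDIX: PROOFS

Write TV for total variation distance, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm. Regularity and the Cauchy–Schwarz inequality bound $\int|\partial^jf|\,d\mu$ locally for $j\le3$. Hence $x\mapsto f(\cdot\mid x)$ is twice differentiable in $L^1(\mu)$, with a locally Lipschitz second derivative.

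### Three Finite-Dimensional Lemmas

Let $\xi\sim\mathrm N(m_k,K_k)$ in $\mathbb R^n$ under $P_k$, and let $Z=\xi+\epsilon$. Let $\tau$ be the TV distance between the two laws of $Z$, and let $B$ be given by (1). The usual inequalities for the affinity give
$$1-\tau\le e^{-B}\le(1-\tau^2)^{1/2}.\tag{A.1}$$
For $0\le t\le1$, let $P_t$ give $\xi$ the mean $m_t=(1-t)m_0+tm_1$ and covariance $K_t=(1-t)K_0+tK_1$. Put $\Sigma_t=I+K_t$, $\Delta=K_1-K_0$, and
$$a_t=\Sigma_t^{-1}(m_1-m_0),\qquad M_t=\Sigma_t^{-1}\Delta\Sigma_t^{-1},$$
$$D_t^2=a_t^\top\Sigma_ta_t+\operatorname{tr}(M_t\Sigma_tM_t\Sigma_t),\qquad (D_t^\circ)^2=\sum_iM_t(i,i)^2.$$
Because $\Sigma_t\ge I$, we have $D_t^\circ\le\|M_t\|_F\le D_t$. Let $\gamma_j\in(-1,1)$ be the eigenvalues of $\Sigma^{-1/2}\Delta\Sigma^{-1/2}/2$, and let $\gamma=\max_j|\gamma_j|$.

**Lemma A.1.** We have $(1-\gamma)B\le D_{1/2}^2\le16B$ and
$$\sup_tD_t\le\Omega(\tau):=8(1-\tau)^{-4}\{-\log(1-\tau)\}^{1/2}.$$

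*Proof.* With $a=a_{1/2}$,
$$B=\tfrac18a^\top\Sigma a-\tfrac14\sum_j\log(1-\gamma_j^2),\qquad D_{1/2}^2=a^\top\Sigma a+4\sum_j\gamma_j^2.\tag{A.2}$$
This gives the first assertion, and also $1-\gamma\ge e^{-4B}/2$. Since $\Sigma_t\ge(1-\gamma)\Sigma$, we get $D_t\le D_{1/2}/(1-\gamma)\le8e^{4B}B^{1/2}$. Now apply (A.1). ∎

The next lemma uses the classical method of Gaussian interpolation and integration by parts.

**Lemma A.2.** Given $\xi$, let $V_1,\dots,V_n$ be independent with positive densities $p_i(\cdot\mid\xi_i)$ that are twice continuously differentiable in $L^1$. Let $u_i=\partial p_i/p_i$ and $v_i=\partial^2p_i/p_i$, evaluated at $(V_i,\xi_i)$.

(a) If $E(u_i^2\mid\xi)$ and $E(v_i^2\mid\xi)$ are at most $L^2$ for all $i$ and $\xi$, then $\operatorname{TV}(P_0^V,P_1^V)\le C_L\Omega(\tau)$.

(b) Suppose that, for all $i$ and $\xi$, the conditional sub-Gaussian norm of $u_i$ is at most $L$ and the conditional subexponential norm of $v_i$ is at most $L'$. Then every $A\in\sigma(V)$ satisfies
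$$P_1(A)\le e^2P_0(A)^{\exp(-\Theta)},\qquad\Theta=C_L\int_0^1(D_t+L'D_t^\circ)\,dt.$$

The constant $C_L$ depends only on $L$.

*Proof.* The function $\varphi(\xi)=P(A\mid\xi)$ has bounded continuous derivatives up to order two. Therefore
$$\frac d{dt}P_t(A)=E_t\{(m_1-m_0)^\top\nabla\varphi+\tfrac12\operatorname{tr}(\Delta\nabla^2\varphi)\}.$$
Drop the subscript $t$, and put $\xi^\circ=\xi-m_t$. Substitute
$$m_1-m_0=a+Ka,\qquad\Delta=M+KM+MK+KMK.$$
Removing each factor $K$ by Gaussian integration by parts gives $\frac d{dt}P_t(A)=E_t(1_AS)$, where
$$S=a^\top\xi^\circ+\tfrac12(\xi^{\circ\top}M\xi^\circ-\operatorname{tr}MK)+\sum_i(a+M\xi^\circ)_iu_i+\tfrac12\sum_{i\ne j}M_{ij}u_iu_j+\tfrac12\sum_iM_{ii}v_i.$$
Given $\xi$, the pairs $(u_i,v_i)$ are independent and centered. Also,
$$D_t^2=a^\top Ka+|a|^2+\operatorname{tr}(MKMK)+2\operatorname{tr}(MKM)+\|M\|_F^2.$$
Under (a), each term of $S$ therefore has $L^2$ norm at most $C_LD_t$. Integrating over $t$ and using Lemma A.1 proves (a).

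For (b), let $p\ge2$. Conditionally on $\xi$, the Hoeffding, Hanson–Wright, and Bernstein inequalities (Vershynin 2018, chaps. 2 and 6) give, for any vector $c$,
$$\Big\|\sum c_iu_i\Big\|_p\le CL\sqrt p\,|c|,\quad\Big\|\sum_{i\ne j}M_{ij}u_iu_j\Big\|_p\le CL^2p\|M\|_F,\quad\Big\|\sum c_iv_i\Big\|_p\le CL'p|c|.$$
By hypercontractivity, a quadratic polynomial $G$ in Gaussian variables satisfies $\|G\|_p\le p\|G\|_2$. Apply this to the first two terms of $S$ and to $|a+M\xi^\circ|^2$. The result is
$$\|S\|_p\le C_Lp\,(D_t+L'D_t^\circ).$$

The densities are positive, so $P_t(A)$ vanishes either for all $t$ or for none. In the latter case put $\ell_t=2-\log P_t(A)$. Hölder's inequality with $p=\ell_t$ gives
$$|\ell_t'|\le\|S\|_p\,P_t(A)^{-1/p}\le eC_L(D_t+L'D_t^\circ)\,\ell_t.$$
After enlarging $C_L$, this yields $\ell_1\ge e^{-\Theta}\ell_0$, which proves (b). ∎

**Lemma A.3.** Let $\mathcal E\subset\{\max_i|\xi_i|\le1\}$ be an event determined by $\xi$. Given $\xi$, let the pairs $(U_i,U_i^*)$ be independent, with the same laws under $P_0$ and $P_1$. Suppose that on $\mathcal E$ their conditional means are $(\xi_i,\xi_i^2)$ and their conditional variances are at most $L$. Then the TV distance between the two laws of $(U,U^*)$ is at least
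$$1-C_LB^{-1/8}-P_0(\mathcal E^c)-P_1(\mathcal E^c).$$

*Proof.* Assume $B>1$, since otherwise the bound is trivial. To a polynomial $G(z)=z^\top Az+c^\top z+c_0$ with $A$ symmetric, associate
$$\tilde G=\sum_{i\ne j}A_{ij}U_iU_j+\sum_iA_{ii}(U_i^*+1)+c^\top U+c_0.$$
With $e_i=U_i-\xi_i$ and $e_i^*=U_i^*-\xi_i^2$,
$$\tilde G-E\{G(Z)\mid\xi\}=\sum_{i\ne j}A_{ij}e_ie_j+\sum_i\{\partial_iG(\xi)-2A_{ii}\xi_i\}e_i+\sum_iA_{ii}e_i^*.$$
Since $\operatorname{var}\{G(Z)\mid\xi\}=|\nabla G(\xi)|^2+2\|A\|_F^2$, it follows that
$$E_k[\{\tilde G-G(Z)\}^21_{\mathcal E}]\le C_LE_k\operatorname{var}\{G(Z)\mid\xi\},\qquad k=0,1.\tag{A.3}$$

Suppose first that $1-\gamma\le B^{-1/2}$. Then there are an index $k$ and a vector $c$ with
$$|c|^2\le c^\top\Sigma_kc\le B^{-1/2},\qquad c^\top\Sigma_{1-k}c\ge1.$$
Take $G(z)=c^\top(z-m_k)$. The right side of (A.3) is then at most $C_LB^{-1/2}$ under both measures. By Chebyshev's inequality and the bound on a normal density,
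$$P_k(|\tilde G|>B^{-1/8},\mathcal E)+P_{1-k}(|\tilde G|\le B^{-1/8},\mathcal E)\le C_LB^{-1/8}.$$

Otherwise, $D^2:=D_{1/2}^2\ge B^{1/2}$ by Lemma A.1. Take
$$G(z)=a^\top(z-m)+(z-m)^\top M(z-m),$$
with $a$, $m$, and $M$ evaluated at $t=1/2$. Then $E_1G(Z)-E_0G(Z)=D^2$. The bounds $\Sigma_k\le2\Sigma$ and $\gamma<1$ give $\operatorname{var}_kG(Z)\le18D^2$. By (A.3) and Chebyshev's inequality, the test that compares $\tilde G$ with the midpoint of the two means errs on $\mathcal E$ with probability at most $C_L/D^2$ under each measure. ∎

### Proof of Theorem 1(a)

Every event depends on countably many sites, so we may take $T=\{s_1,s_2,\dots\}$. Write $Y_i=Y(s_i)$ and $Z_i=Z(s_i)$. Let $A\in\sigma(Y)$ satisfy $P_0(A)=0$.

Let $A_n$ be the set of $(y_i)_{i>n}$ at which the section of $A$ has positive measure under $\mu_{s_1}\times\dots\times\mu_{s_n}$. Because the densities are positive, $P_k\{A\mid\eta,(Y_i)_{i>n}\}$ is positive exactly on $A_n$. Hence
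$$P_0(A_n)=0,\qquad P_1(A)\le P_1(A_n).\tag{A.4}$$

Let $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$, and let $\tau_n$ be the TV distance between the two conditional laws of $(Z_i)_{i>n}$ given $\mathcal F_n$. The theorem of Blackwell and Dubins (1962) states that $P_1^Z\ll P_0^Z$ implies $\tau_n\to0$ almost surely under $P_1$.

Fix $R>0$ and a smooth bounded function $\chi_R$ with bounded derivatives that is the identity on $[-R,R]$. Generate modified responses from $\chi_R(\eta)$ in place of $\eta$. They can be coupled to agree with $Y$ when $\sup_T|\eta|\le R$.

Given $\mathcal F_n$, the field $\eta$ is Gaussian under each measure. Lemma A.2(a) therefore applies to any finite set of modified responses with indices above $n$, with a constant $C_R$ that does not depend on the set. Thus
$$P_1(A_n\mid\mathcal F_n)\le P_0(A_n\mid\mathcal F_n)+C_R\Omega(\tau_n)+\sum_{k=0}^1P_k\Big(\sup_T|\eta|>R\,\Big|\,\mathcal F_n\Big).$$
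The first term on the right vanishes almost surely under $P_0$, and hence under $P_1$.

Truncate the right side at 1, take $P_1$-expectations, and let $n\to\infty$. Martingale convergence, the equivalence $P_0^Z\equiv P_1^Z$, and (A.4) give
$$P_1(A)\le P_1\Big(\sup_T|\eta|>R\Big)+E_1P_0\Big(\sup_T|\eta|>R\,\Big|\,Z\Big).$$
As $R\to\infty$, the last conditional probability tends to 0 almost surely under $P_0^Z$, and so under $P_1^Z$. Hence $P_1(A)=0$. Exchanging the two measures completes the proof. ∎

### Proofs of Theorems 1(b) and 2

The bound $\rho(s,t)^2\le C|s-t|^a$ gives $\mathcal N(r)\le C'r^{-2d/a}$ for $r\le1$, so (2) holds when $a>d/2$. In view of Theorem 1(a) and Example 2, it remains to deduce $P_0^Y\perp P_1^Y$ from $P_0^Z\perp P_1^Z$. A separating event depends on countably many sites, and (2) passes to subsets, so we may take $T$ countable.

The plan is to supplement the responses by weak auxiliary observations, so that Lemma A.3 supplies a good test, and then to show that the test can do without them.

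**Step 1. Conditioning on the accumulation points.** This step adapts the averaging idea behind Stein's (1999) result on measurement error.

For $t\in T'$, choose distinct sites tending to $t$ that have a common family $f$ and offsets converging to some $o_*$. The empirical distribution of their responses converges almost surely to $f(\cdot\mid\eta(t)+o_*)$, which determines $\eta(t)$. Let $\zeta$ be the restriction of $\eta$ to a countable dense subset of $T'$. Then $\zeta$ is almost surely the same measurable function of $Y$ under both measures, and it determines $\eta$ on $T'$.

If the two laws of $\zeta$ are orthogonal, then we are done. Otherwise they are equivalent, being Gaussian. Given $\zeta$, the variables $Z(s)$ with $s\in T\cap T'$ have the same law under both measures and are independent of the remaining $Z(s)$. Thus, for almost every $\zeta$, the conditional laws of $Z$ on $T\setminus T'$ are orthogonal. In particular, $T\setminus T'=\{s_1,s_2,\dots\}$ is infinite.

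Let $t_i\in T'$ be nearest to $s_i$, and put
$$\xi_i=\eta(s_i)-\eta(t_i),\qquad \bar x_i=\eta(t_i)+o(s_i).$$
Since $|s_i-t_i|\to0$, continuity gives $\xi_i\to0$ almost surely. For almost every $\zeta$, the following hold conditionally on $\zeta$:

- $(\bar x_i)$ is a fixed bounded sequence, and $Y_i=Y(s_i)$ has density $f_{s_i}(\cdot\mid\bar x_i+\xi_i)$ given $\xi$.
- Under both measures, $(\xi_i)$ is Gaussian and tends to 0 almost surely. Hence $E_k\xi_i^2\to0$.
- $\operatorname{var}_k(\xi_i-\xi_j)\le\rho(s_i,s_j)^2$.
- The two laws of $(\xi_i+\epsilon_i)$ are orthogonal.

It suffices to show that the conditional laws of $(Y_i)$ are orthogonal. Indeed, the affinity of the two laws of $(\zeta,Y_1,\dots,Y_n)$ then tends to 0 by dominated convergence, and $\zeta$ is a function of $Y$.

From now on $\zeta$ is fixed, and all probabilities are conditional on it. The constants $c,C>0$ depend only on the families and on $\sup_i|\bar x_i|$.

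**Step 2. Coarsening the responses.** For a family of rank two, the functions $f,\partial f,\partial^2f$ are linearly independent at every point, because their integrals are $1,0,0$. So there are three bounded functions whose matrix of integrals against $f,\partial f,\partial^2f$ is invertible. That matrix stays uniformly invertible at nearby points.

By compactness, at the sites of rank two there are functions $\phi_i,\phi_i^*$, bounded by a common $L\ge1$, for which
$$h_i(x)=\int\phi_i(y)f_{s_i}(y\mid\bar x_i+x)\,d\mu_{s_i},\qquad h_i^*(x)=\int\phi_i^*(y)f_{s_i}(y\mid\bar x_i+x)\,d\mu_{s_i}$$
have second-order Taylor polynomials $x$ and $x^2$ at 0. Their second derivatives are Lipschitz on $[-2,2]$, uniformly in $i$.

Put $\kappa=1/(4L)$. Randomize $Y_i$ into $X_i=(e,e^*)\in\{-1,1\}^2$ with probabilities
$$\tfrac14\{1+\kappa e\phi_i(Y_i)+\tfrac14\kappa^2e^*\phi_i^*(Y_i)\}.$$
Given $\xi_i=x$, the probabilities of $X_i$ are
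$$q_i(e,e^*\mid x)=\tfrac14\{1+\kappa eh_i(x)+\tfrac14\kappa^2e^*h_i^*(x)\}\ge\tfrac18.$$
At $x=0$, we have $(\log q_i)''=\kappa^2e^*/2-\kappa^2\le-\kappa^2/2$. The statistic $H_i=(e/\kappa,4e^*/\kappa^2)$ has conditional mean $(h_i(x),h_i^*(x))$.

At a binary site, take $X_i=Y_i$ and $H_i=(\{Y_i-F(\bar x_i)\}/F'(\bar x_i),\,0)$. Let $q_i$ again denote the probabilities of $X_i$, and let $(h_i,h_i^*)$ denote the conditional mean of $H_i$.

In both cases $|H_i|\le C$, and the first two derivatives of $\log q_i$ are bounded by $C$ on $[-2,2]$. Moreover, there is an $x_0\in(0,1]$, independent of $i$, such that
$$(\log q_i)''\le-c\quad\text{on }[-x_0,x_0].\tag{A.5}$$
The remainder
$$R_i(x)=(x-h_i(x),\;x^2-h_i^*(x))$$
satisfies $R_i(0)=R_i'(0)=0$. On $[-2,2]$, we have $|R_i''(x)|\le C|x|$ at sites of rank two and $|R_i''(x)|\le C$ at binary sites.

Fix a smooth function $\chi$ with bounded derivatives, with $|\chi|\le2$ and $\chi(x)=x$ on $[-1,1]$. From here on, generate $X_i$ from $q_i(\cdot\mid\chi(\xi_i))$. This changes nothing when $|\xi_i|\le1$.

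**Step 3. Choosing a block of sites.** Fix $0<\lambda<1/4$ and $0<\delta<x_0$. By the construction in (A.4), the laws of $(\xi_i+\epsilon_i)_{i>n}$ are orthogonal for every $n$. So the distance $\tau$ for the block $\{n+1,\dots,n'\}$ tends to 1 as $n'\to\infty$.

Since $\operatorname{TV}\{\mathrm N(x,1),\mathrm N(0,1)\}\le|x|$, adding the index $i$ to a block raises $\tau$ by at most $E_0|\xi_i|+E_1|\xi_i|$. This tends to 0. For all large $n$, there is therefore a block $J_n=\{n+1,\dots,n'\}$ with
$$1-2\lambda\le\tau\le1-\lambda.$$
All vectors below are restricted to $J_n$. By (A.1) and Lemma A.1,
$$B\ge B_\lambda:=-\tfrac12\log(4\lambda),\qquad D_t\le D_\lambda:=\Omega(1-\lambda).$$
The event $\mathcal E=\{\max_{i\in J_n}|\xi_i|\le\delta\}$ satisfies $P_k(\mathcal E^c)\to0$ as $n\to\infty$.

**Step 4. Under (2), $\int_0^1D_t^\circ\,dt\to0$ as $n\to\infty$.** This step is needed only when binary sites are present. Fix $t\in(0,1)$, and put $t_*=\min(t,1-t)$ and $M=M_t$. We have $\pm\Delta\le K_t/t_*$ and $\Sigma_t^{-1}K_t\Sigma_t^{-1}\le K_t$, so $\pm M\le K_t/t_*$. Consequently,
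$$\max_{i\in J_n}|M_{ii}|\to0,\qquad|M_{ii}+M_{jj}-2M_{ij}|\le\rho(s_i,s_j)^2/t_*.\tag{A.6}$$

Fix an integer $l\ge2$. Repeatedly remove from $J_n$ a group of $l$ sites with the smallest possible $\rho$-diameter, until fewer than $l$ sites remain. At most $\mathcal N(r)$ groups have diameter greater than $r$. Indeed, when the first such group is removed, each set of an optimal cover contains fewer than $l$ of the remaining sites.

Fix $r_0>0$. The leftover sites and the groups of diameter greater than $r_0$ contain at most $l\{\mathcal N(r_0)+1\}$ sites. By (A.6), they contribute $o(1)$ to $(D_t^\circ)^2$. The diameters $r_\Gamma$ of the other groups $\Gamma$ satisfy
$$\sum_\Gamma r_\Gamma^4\le4\int_0^{r_0}r^3\mathcal N(r)\,dr.$$
Within such a group, (A.6) gives
$$2l\sum_{i\in\Gamma}M_{ii}^2\le\sum_{i,j\in\Gamma}(M_{ii}+M_{jj})^2\le8\sum_{i,j\in\Gamma}M_{ij}^2+2l^2r_\Gamma^4/t_*^2.$$
Summing over the groups yields
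$$\limsup_n(D_t^\circ)^2\le\frac{4D_\lambda^2}{l}+\frac{4l}{t_*^2}\int_0^{r_0}r^3\mathcal N(r)\,dr.$$
Let $r_0\to0$ and then $l\to\infty$. The claim follows by dominated convergence, since $D_t^\circ\le D_\lambda$.

**Step 5. Auxiliary observations.** Define
$$Q_i(x)=\delta^{-1}R_i\{\delta\chi(x/\delta)\},\qquad W_i=Q_i(\xi_i)+\epsilon_i',$$
where the $\epsilon_i'$ are new independent standard normal vectors in $\mathbb R^2$. By Step 2, $|Q_i'|\le C$ everywhere. Also, $|Q_i''|\le C$ at sites of rank two and $|Q_i''|\le C/\delta$ at binary sites.

Apply Lemma A.2(b) to $V_i=(X_i,W_i)$. Writing $g_i(x)=\log q_i(X_i\mid\chi(x))$, we have
$$u_i=g_i'+Q_i'^{\top}\epsilon_i',\qquad v_i=u_i^2+g_i''+Q_i''^{\top}\epsilon_i'-|Q_i'|^2.$$
We may therefore take $L=C$. We may take $L'=C$ if there are no binary sites, and $L'=C/\delta$ otherwise. In the latter case, Step 4 gives $L'\int_0^1D_t^\circ\,dt\le1$ for large $n$.

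In either case there is a constant $c_\lambda>0$, *independent of $\delta$*, such that for all large $n$,
$$P_1(A)\le e^2P_0(A)^{c_\lambda}\qquad\text{for all }A\in\sigma(X,W).\tag{A.7}$$

Let the $\epsilon_i''$ be further independent standard normal vectors in $\mathbb R^2$, and set
$$(U_i,U_i^*)=H_i+\delta W_i+\epsilon_i''.$$
On $\mathcal E$ we have $\delta Q_i(\xi_i)=R_i(\xi_i)$. These pairs thus have conditional means $(\xi_i,\xi_i^2)$ and conditional variances at most $C$. Lemma A.3 provides a test $\psi(X,\delta W+\epsilon'')$, with values in $\{0,1\}$, whose expectations under $P_1$ and $P_0$ differ by at least $1-CB_\lambda^{-1/8}-o(1)$.

Let $\bar\psi(X,W)$ be the average of this test over $\epsilon''$. Then
$$E_1\bar\psi-E_0\bar\psi\ge1-CB_\lambda^{-1/8}-o(1).\tag{A.8}$$
The convolution of a $[0,1]$-valued function with the standard normal density is 1-Lipschitz. Hence $\bar\psi$ is $\delta$-Lipschitz in $W$.

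**Step 6. Removing the auxiliary observations.** I use the following consequence of the inequality of Brascamp and Lieb (1976, thm. 4.1). If a probability density on a convex set has the form $e^{-\Psi}$ with $\nabla^2\Psi\ge cI$, then every 1-Lipschitz function has variance at most $1/c$.

Under $P_0$, the law of $\xi$ given $X$ and $\mathcal E$ is proportional to
$$1_{\mathcal E}\prod_iq_i(X_i\mid\xi_i)\;\mathrm N(m_0,K_0)(d\xi).$$
By (A.5), it has the required form on the affine support of the Gaussian factor. The vector $\epsilon'$ is standard normal and independent of $(\xi,X)$. The function $\bar\psi(X,Q(\xi)+\epsilon')$ is $C\delta$-Lipschitz in $(\xi,\epsilon')$. Hence
$$\operatorname{var}_0(\bar\psi\mid X,\mathcal E)\le C\delta^2.$$

Define $\psi_0(X)=E_0(\bar\psi\mid X,\mathcal E)$, which takes values in $[0,1]$. Then $E_0(\bar\psi-\psi_0)^2\le C\delta^2+P_0(\mathcal E^c)$. For large $n$, Chebyshev's inequality and (A.7) give
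$$P_0(|\bar\psi-\psi_0|>\sqrt\delta)\le C\delta,\qquad P_1(|\bar\psi-\psi_0|>\sqrt\delta)\le e^2(C\delta)^{c_\lambda}.$$

On $\mathcal E$, the vector $X$ is a randomized function of $(Y_i)$, by a rule that does not depend on the measure. Combining the last display with (A.8) and letting $n\to\infty$, we find that the TV distance between the two laws of $(Y_i)$ is at least
$$1-CB_\lambda^{-1/8}-2\sqrt\delta-C\delta-e^2(C\delta)^{c_\lambda}.$$
Let $\delta\to0$ and then $\lambda\to0$. The distance equals 1, so the laws are orthogonal. ∎

### Proof of Theorem 3

The reproducing kernel Hilbert space $\mathcal H$ of a Matérn covariogram has squared norm comparable to
$$\int(1+|\omega|)^{2\nu+d}|\hat\phi(\omega)|^2\,d\omega.$$
It contains a function that equals 1 on $\bar T$. By the Cameron–Martin theorem and Zhang's theorem 2, we may therefore replace $(\beta_1,\sigma_1^2,\alpha_1)$ by $(\beta_0,\sigma_1^2(\alpha_1/\alpha_0)^{2\nu},\alpha_0)$. This does not change the equivalence class of the law of $\eta$, nor that of $Y$.

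The means now agree, and $K_1=\theta K_0$ with $\theta=\sigma_1^2\alpha_1^{2\nu}/(\sigma_0^2\alpha_0^{2\nu})$. The case $\theta=1$ is immediate, so assume $\theta\ne1$.

If $T'$ is infinite, then the laws of $\eta$ on $T'$ are orthogonal by Zhang's theorem 2. By Step 1 above, $P_0^Y\perp P_1^Y$. Assume from now on that $T'$ is finite.

Let $\lambda_j$ be the eigenvalues of $K_0$ on a finite set $J$. In (A.2) we have $\gamma_j=(\theta-1)\lambda_j/\{2+(1+\theta)\lambda_j\}$, so $B_J$ is comparable to $\sum_j\min(\lambda_j,1)^2$. Thus $P_0^Z\equiv P_1^Z$ if and only if
$$\Lambda(T):=\sup_{J\subset T}\sum_j\min(\lambda_j,1)^2<\infty.$$

**Thin sets.** Apart from finitely many sites, $T$ splits into sequences that converge to the different points of $T'$. Consider one such sequence, and place its limit at the origin. Let $m=\lceil\nu\rceil-1$. Subtract from the centered field its mean square Taylor polynomial of degree $m$ at the origin, and let $K^\circ$ be the covariance of the remainder.

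The Taylor remainder of $e^{ix}$ is at most $2|x|^m\min(|x|,1)$ in modulus. For $|s|\le|t|\le1/2$, the spectral representation therefore gives
$$|K^\circ(s,t)|\le C|s|^m|t|^m\int_0^\infty\frac{\min(u|s|,1)\min(u|t|,1)}{(1+u)^{2(\nu-m)+1}}\,du.$$
If $\nu$ is not an integer, choose $0<\varepsilon<\min(\nu-m,\,m+1-\nu)$ and use $\min(u|s|,1)\le(u|s|)^{\nu-m+\varepsilon}$. If $\nu$ is an integer, use $\min(u|s|,1)\le u|s|$. This yields
$$|K^\circ(s,t)|\le C|s|^\nu|t|^\nu\times\begin{cases}(|s|/|t|)^\varepsilon&\text{if $\nu$ is not an integer},\\\log(1/|t|)&\text{if $\nu$ is an integer}.\end{cases}$$
In both cases, the sum of $K^\circ(s,t)^2$ over the sites of the sequence with $s\in S_i$ and $t\in S_j$ is at most $Cw_iw_j2^{-c|i-j|}$ for some $c>0$. If $T$ is thin, then $K^\circ$ is therefore Hilbert–Schmidt on the sequence.

The centered field on $T$ is the sum of a process of finite rank and finitely many such remainders. As a quadratic form, $K_0$ is thus at most a constant multiple of a finite-rank kernel plus a Hilbert–Schmidt kernel. Weyl's inequalities give $\Lambda(T)<\infty$, and Theorem 1(a) gives $P_0^Y\equiv P_1^Y$.

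**Sets that are not thin.** Suppose that $\sum w_j^2=\infty$. It suffices to prove orthogonality on a subset $T_0$. By the pigeonhole principle, we can impose the following restrictions while keeping $\sum w_j^2=\infty$ for the weights of the retained sites:

- The sites converge to a single point, taken as the origin.
- One fixed coordinate, say the first, satisfies $|s^{(1)}|\ge|s|/\sqrt d$.
- Only shells with large $j$ in one residue class modulo 3 are retained.

The weight of a single site tends to 0 as $j\to\infty$. By deleting further sites, we can therefore bring every $w_j>1$ into $[1/2,1]$. The resulting set $T_0$ has $w_j\le1$ and $\sum w_j^2=\infty$.

Condition (2) holds on $T_0$. If $\nu\ge1$, then $\rho(s,t)^2\le C|s-t|^{7/4}$, and $7/4>d/2$. If $\nu<1$, then $\rho(s,0)^2\le C|s|^{2\nu}$, so
$$\sum_{s\in T_0}\rho(s,0)^4\le C\sum_jw_j2^{-2\nu j}<\infty.$$
In that case (2) follows from $\mathcal N(2r)\le1+\#\{s\in T_0:\rho(s,0)>r\}$. By Theorem 2, it remains only to show that $\Lambda(T_0)=\infty$.

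For $\phi\in C_c^\infty(\mathbb R^d)$, put $\phi_l(s)=2^{-\nu l}\phi(2^ls)$. For $0\le l\le l'$, the Fourier description of $\mathcal H$ gives
$$|\langle\phi_l,\phi_{l'}\rangle_{\mathcal H}|\le C2^{-(\nu+d)(l+l')}\int(1+|\omega|)^{2\nu+d}|\hat\phi(2^{-l}\omega)|\,d\omega\le C2^{-(\nu+d)(l'-l)}.$$
Consequently,
$$\Big\|\sum_lb_l\phi_l\Big\|_{\mathcal H}^2\le C\sum_lb_l^2.\tag{A.9}$$

If $\nu$ is not an integer, take $\phi=1$ on $1/2\le|s|\le1$, vanishing outside $1/4<|s|<2$. Set $\psi_j=\phi_j$, which equals $2^{-\nu j}$ on $S_j$.

If $\nu$ is an integer, take $\phi(s)=(s^{(1)})^\nu\chi_0(s)$, where $\chi_0$ is smooth, equals 1 for $|s|\le1$, and vanishes for $|s|\ge2$. Set
$$\psi_j=2^{-j/2}\Big(\sum_{2^{j-1}<l\le2^j}\phi_l-\frac14\sum_{2^{j+1}<l\le2^{j+2}}\phi_l\Big).$$
This function equals $2^{j/2-1}(s^{(1)})^\nu$ on $S_j$. It vanishes for $|s|>r_{j-1}$, and by cancellation for $|s|\le r_{j+2}$.

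In both cases, $\psi_j$ vanishes on every other retained shell, and $\sum_{s\in S_j\cap T_0}\psi_j(s)^2\ge cw_j$. For the retained $j$, the coefficient vectors of the $\psi_j$ with respect to the $\phi_l$ have disjoint supports and norms at most 1. So (A.9) also holds for the $\psi_j$. By the reproducing property, this implies
$$K_0(s,t)\ge c\sum_j\psi_j(s)\psi_j(t)$$
in the sense of quadratic forms.

On a finite union of retained shells, the corresponding $\psi_j$ are orthogonal vectors. The nonzero eigenvalues of the right side are then, up to order, at least $cw_j$, with one for each nonempty shell. Hence
$$\Lambda(T_0)\ge\sum_j\min(cw_j,1)^2=\infty.$$
This completes the proof. ∎
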